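# Critical smoothness for data-driven stabilization of unknown time-varying linear systems with at least as many outputs as inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how smooth the coefficients of an unknown continuous-time linear system must be for it to be stabilized from noise-free input-output data, however fast they vary. The systems have known order $n$, $m$ independent inputs and $p\ge m$ independent outputs, and are uniformly controllable and observable on every time interval. The critical Hölder exponent is $n-m$ if $p=m$, $n-m-\frac12$ if $p=m+1$, and $n-m-1$ if $p\ge m+2$, except that it equals $1$ if $m=n-1\ge2$. Above it, one derivative-free sampled-data controller achieves any prescribed decay rate for all the systems that obey given bounds. Below it, for suitable bounds, no well-posed deterministic causal controller keeps the state uniformly bounded.

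## I. Introduction

This paper asks how far the derivative-free approach of Possieri [1] can be carried when the plant changes with time. In [1], a piecewise-constant input and a bank of filters yield informative data for almost every sampling time, and hence from arbitrarily short experiments. One may therefore try to repeat the experiment faster than the plant varies. It is shown here that the speed of variation is indeed no obstacle, but that roughness is. A short experiment sees the deeper states only through high-order terms, and a rough coefficient can imitate these terms.

The continuous-time methods in [1]–[4] concern time-invariant plants, and the data-driven schemes in [5], [6] concern time-varying plants in discrete time. Adaptive control allows fast variation when its form is known [7] or the plant is minimum phase [8]. The closest work is that of Simard, Nielsen and Miller [9], who allow fast variation and unstable zero dynamics for plants of relative degree one with one uncertain scalar. Exact limits of feedback were sought, for discrete-time nonlinear plants, by Xie and Guo [10]. The present results differ from these works as follows:

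1. all the coefficients are unknown functions of time, with no condition on relative degree, zero dynamics or speed;
2. the smoothness required by the controller is shown to be the critical one, for every $n$ and every $p\ge m$;
3. the value of additional sensors is determined. With one input and $n\ge3$, the critical exponent is $n-1$ with one sensor, $n-\frac32$ with two, and $n-2$ with three or more;
4. the controller may work with fewer derivatives than the rank test of Silverman and Meadows [11] needs to certify controllability.

Several ingredients are borrowed. Alternating short estimation and control phases is the method of [8], [9]. Approximate impulses [12] and modulating functions [13] are classical. The proofs also use Young's estimate of Riemann sums [14] and McShane's extension formula [15]. Growing stakes, the martingale argument, and the role of the exponent $\frac12$ are familiar from the theory of trading on continuous paths [16].

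*Notation.* Let $\sigma_j(M)$ be the $j$th largest singular value of $M$, let $e_j$ be the $j$th coordinate vector, and let $\operatorname{sgn}0=1$. Let $\operatorname{osc}_I f=\sup_{t,t'\in I}|f(t)-f(t')|$. A *dyadic interval* is $[j2^{-i},(j+1)2^{-i}]$ with integers $i,j\ge0$. For $s=k+\gamma$, with $k\ge0$ an integer and $\gamma\in(0,1]$, the bound $\|F\|_s\le L$ means that $F,\dots,F^{(k)}$ are bounded by $L$ and that $\|F^{(k)}(t)-F^{(k)}(t')\|\le L|t-t'|^\gamma$ for $|t-t'|\le1$. The letter $c$ denotes positive constants that do not depend on the individual plant.

## II. The critical smoothness and the proposed data-driven approach

Consider the system
$$\dot x=A(t)x+B(t)u,\qquad y=C(t)x,\qquad t\ge0,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and transition matrix $\Phi$. Given $s>0$, $L\ge1$ and $\alpha:(0,1]\to(0,\infty)$, let $\mathcal P_s(L,\alpha)$ be the set of systems that satisfy the next two assumptions.

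**Assumption 1.** $\|A\|_s,\|B\|_s,\|C\|_s\le L$, and $\sigma_m(B(t)),\sigma_p(C(t))\ge1/L$ for all $t$.

**Assumption 2.** For all $t\ge0$ and $\tau\in(0,1]$,
$$\int_t^{t+\tau}\!\Phi(t,r)B(r)B(r)^\top\Phi(t,r)^\top dr\succeq\alpha(\tau)I,\qquad \int_t^{t+\tau}\!\Phi(r,t)^\top C(r)^\top C(r)\Phi(r,t)\,dr\succeq\alpha(\tau)I.$$

Each such system can be stabilized by a controller designed from its coefficient functions [17]. The goal is to do so knowing only $n,m,p,s,L,\alpha$. Note that $\mathcal P_s(L,\alpha)$ grows as $s$ decreases.

A *controller* is a causal Borel map from continuous outputs to locally integrable inputs that is well posed in the following sense. Connect it to any plant $\dot x=f(t,x)+B(t)u$, $y=C(t)x$, where $B,C$ are continuous, $f(t,0)=0$, and $f$ is measurable in $t$ and globally Lipschitz in $x$, uniformly for bounded $t$. Then each initial state gives exactly one trajectory on each interval $[0,T]$. All Borel sampled-data laws qualify, including nonlinear ones with unbounded memory. So do all differential equations with globally Lipschitz right-hand side and output map.

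**Theorem 1.** *Let $1\le m\le p\le n$, and define*
$$s^\star=\begin{cases}n-m,& p=m\ \text{ or }\ m=n-1\ge2,\\[2pt] n-m-\tfrac12,& p=m+1,\ \text{unless } m=n-1\ge2,\\[2pt] n-m-1,& p\ge m+2.\end{cases}$$

*(i) If $s>s^\star$, then for all $L$, $\alpha$ and $\lambda>0$ there are a controller and a constant $\Gamma$ such that*
$$|x(t)|+|u(t)|\le\Gamma e^{-\lambda t}|x(0)|$$
*for every plant in $\mathcal P_s(L,\alpha)$. The controller applies piecewise-constant inputs and uses only integrals of $y$ and $|y|^2$.*

*(ii) If $0<s<s^\star$, or if $s=s^\star$ is a positive integer, then there are $L$, $\alpha$ and an initial state such that, for every controller, the supremum of $|x(t)|$ over $t\ge0$ and over $\mathcal P_s(L,\alpha)$ is infinite. If $p\le m+1$, every controller leaves some plant of the class with $|x(t)|\ge e^t/4$ for all $t$.*

**Remark 1.** The half-integer endpoint $s=n-m-\frac12$ is not decided. For $p<m$, the proof of (i) applies when $s>n-p$, but no matching lower bound is claimed. The controller uses very large gains, and no claim is made for noisy data.

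The controller treats two cases.

- *Case A:* $s>n-\min\{m,p\}$. Let $k=n-\min\{m,p\}$.
- *Case B:* $s^\star<s\le n-m$. Let $k=n-m-1$. Here $p>m$, and either $k\ge1$ or $n=2$.

After decreasing $s$, one may assume that $s=k+\gamma$ with $\gamma\in(0,1)$, and that $\gamma>\frac12$ in Case B if $p=m+1$.

The controller restarts every two time units, so it suffices to describe it on $[0,2]$. With $\xi=\Phi(0,t)x$, $\hat B=\Phi(0,t)B$ and $\hat C=C\Phi(t,0)$, system (1) becomes $\dot\xi=\hat Bu$, $y=\hat C\xi$. Define
$$R=[\hat B\ \ \hat B^{(1)}\ \cdots\ \hat B^{(k)}],\qquad Q=\operatorname{col}(\hat C,\hat C^{(1)},\dots,\hat C^{(k)}),\qquad H=QR.$$
A *move by $v$* at time $t$ adds $R(t)v$ to $\xi$. An *inspection* returns $Q(t)\xi$ and $H(t)$. Lemma 1 below implements both operations approximately.

A *type* consists of a matrix $P$ that selects, in some order, $n$ rows of $Q$ of differentiation order at most $n-p$. In Case B it also includes a matrix $E$ that selects $n-1$ columns of $R$, the first $n-2$ of which have differentiation order less than $k$. There are finitely many types. Given a type, let
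$$G=PQ,\qquad \chi=G\xi,\qquad Z=PHE.$$
When the leading $(n-1)\times(n-1)$ block of $Z$ is invertible, let $\ell$ be the row vector with last entry $1$ such that $\ell Z=0$, and let $\zeta=\ell\chi$. Moves by vectors in the image of $E$ leave $\zeta$ unchanged and can assign the first $n-1$ entries of $\chi$ at will. An inspection provides $\chi$, $Z$ and $\zeta$.

**Algorithm 1** (one period, with parameters $\delta,d,N,\varepsilon_1,\varepsilon_2$).

1. Let $u=0$ on $[0,1]$, and compute $r_0=\big(\alpha(1)^{-1}\int_0^1|y|^2\big)^{1/2}$. If $r_0=0$, keep $u=0$. Otherwise, express all signals in units of $r_0$, so that $|\xi|\le1$.
2. Divide $[1,2]$ into slots of length $d$, used alternately for *attempts* and *rests*. The attempts cycle through the types.
3. For an attempt that starts at $t_0$ with a known bound $|\xi|\le X$, $X\ge1$, let $t_j=t_0+jd/(2N)$, $j=0,\dots,N$, and $S_0=0$. Inspect on a finer grid that contains these times. At each inspection, execute the first applicable rule, where $\varsigma=\operatorname{sgn}\zeta(t_0)$.
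   - (a) If $\sigma_n(PH)\ge1/N$, move by $-(PH)^\dagger\chi$ and end the attempt.
   - (b) In Case A, or if the leading minor of $Z$ of order $n-1$ has modulus below $\delta/2$, end the attempt.
   - (c) If $\varsigma\zeta\le\varepsilon_1$, set the first $n-1$ entries of $\chi$ to zero and end the attempt.
   - (d) At time $t_j$, let $S_j=S_{j-1}+\zeta(t_j)/\pi_{j-1}$ if $j\ge1$. If $j=N$, end the attempt. Otherwise, set the first $n-1$ entries of $\chi$ to $\pi_je_{n-1}$, where $\pi_j=-\varsigma\operatorname{sgn}(S_j)N^{2j+2}X$.
4. Let $u=0$ outside inspections and moves. If $\int|y|^2\le\varepsilon_2$ over a rest, keep $u=0$ until time $2$.

Section III proves that Algorithm 1 achieves part (i) of Theorem 1. Section IV proves part (ii).

## III. Stabilization above the critical smoothness

### A. Inspections and moves from input-output data

Let $\mathcal K$ be the closure in $C^k[0,2]$ of the set of pairs $(\hat B,\hat C)$ obtained from $\mathcal P_s(L,\alpha)$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact. Its elements obey a common bound on $\|\cdot\|_s$, have $\operatorname{rank}\hat B=m$ and $\operatorname{rank}\hat C=p$, and satisfy
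$$\int_I\hat B\hat B^\top\succeq c\,\alpha(|I|)I_n,\qquad\int_I\hat C^\top\hat C\succeq c\,\alpha(|I|)I_n\tag{2}$$
on every interval $I$ of length at most $1$.

**Lemma 1.** *For small $h>0$, an inspection followed by a move by $v$ can be carried out in time $O(h)$, with piecewise-constant inputs and integrals of $y$. The errors in the returned values and in the final state are $O(h^\gamma)(1+|\xi|+|v|)$, uniformly over $\mathcal K$.*

*Proof.* Choose step functions $\psi_0,\dots,\psi_k$ on $[0,1]$ such that $\int_0^1\psi_i(r)r^j/j!\,dr$ equals $1$ if $i=j$ and $0$ otherwise, for $0\le i,j\le k$. If $u=0$, Taylor's formula gives
$$h^{-i-1}\int_0^h\psi_i(r/h)\,y(t+r)\,dr=\hat C^{(i)}(t)\xi+O(h^\gamma)|\xi|.$$
Similarly, the input $u(t+r)=\sum_jh^{-j-1}\psi_j(r/h)v_j$, $0\le r<h$, adds $R(t)v+O(h^\gamma)|v|$ to $\xi$. To obtain the $j$th column of $H$, read $Q\xi$, move by $e_j$, read again, and move by $-e_j$. Both $Q$ and $R$ vary by $O(h^\gamma)$ during these operations. ∎

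A type is *regular* on an interval if $|\det G|\ge\delta$ there and one of the following conditions holds throughout the interval:

- **(R1)** $\sigma_n(R)\ge\delta$;
- **(R2)** Case B holds, and the leading minors of $Z$ of orders $n-2$ and $n-1$ have modulus at least $\delta$.

A minor of order zero is $1$. The next lemma is proved in Appendix A.

**Lemma 2.** *There are $\delta,d_0>0$ such that, for every element of $\mathcal K$, some type is regular on some interval of length $d_0$ in $[1,2]$.*

### B. Data-driven synthesis

Choose $d$ so small that every interval of length $d_0$ in $[1,2]$ contains an attempt of each type together with the following rest.

Under (R2), the moves may reach only a hyperplane, and the controller must exploit the motion of that hyperplane. Let $g(t)$ be the vector in the image of $Z(t)$ whose first $n-1$ entries form $e_{n-1}$, and let
$$a(t',t)=\ell(t)G(t)G(t')^{-1}g(t').\tag{3}$$
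This is the value of $\zeta$ at time $t$ if $\chi(t')=g(t')$ and no input is applied. Rule (d) is a relay: as long as $\zeta$ keeps its sign, the sums of the quantities $a(t_i,t_{i+1})$ stay near zero. The following lemma, proved in Appendix B, shows that this cannot last.

**Lemma 3.** *Fix $c_0>0$. For all large $N$, no element of $\mathcal K$ and no type that is regular on a slot through (R2) satisfy*
$$\sigma_n(PH(t_j))\le\frac2N,\qquad\Big|\sum_{i<j}a(t_i,t_{i+1})\Big|\le c_0N^{-\gamma},\qquad j=0,\dots,N.\tag{4}$$

Lemma 3 yields the next proposition, proved in Appendix C.

**Proposition 1.** *There are $N$ and $c$ with the following property. For all $\varepsilon_1>0$ and $X\ge1$, the inspection grid and $h$ can be chosen so that an attempt started with $|\xi|\le X$*

1. *keeps $\xi$ and $u$ bounded, uniformly over $\mathcal K$;*
2. *ends with $|\xi|\le c\,\varepsilon_1$ if its type is regular on its slot.*

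*Proof of Theorem 1(i).* Fix $\varepsilon>0$. By (2), one can choose $\varepsilon_2$ so that passing the test of Step 4 implies $|\xi|\le\varepsilon$. Next choose $\varepsilon_1$ so that $|\xi|\le c\,\varepsilon_1$ implies that the test is passed.

Design the finitely many attempts in chronological order. For the first, take $X=1$. For each later one, take as $X$ the bound that Proposition 1 gives for its predecessor.

By Lemma 2, some attempt has a regular type, so the test is passed after that attempt at the latest. Since $|x(0)|\le r_0\le c|x(0)|$, one obtains $|x(2)|\le c\,\varepsilon|x(0)|$, with $c$ independent of $\varepsilon$. Moreover, $|x|+|u|$ is bounded on $[0,2]$ by a fixed multiple of $|x(0)|$. The class is invariant under forward time shifts, so it suffices to take $c\,\varepsilon\le e^{-2\lambda}$ and repeat. ∎

## IV. Obstructions below the critical smoothness

### A. A family of test systems

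Let $l=n-m\ge1$. Consider the chain
$$\begin{aligned}&\dot x_i=x_{i-1}+x_{i+1},\quad i=1,\dots,l,\qquad x_0:=u_1,\quad x_{l+1}:=\kappa(t)z,\\ &\tfrac{d}{dt}\big(z-\beta(t)x_l\big)=z-\beta(t)\dot x_l,\end{aligned}\tag{5}$$
where $\frac12\le\kappa\le2$. The last equation is unaffected by adding a constant to $\beta$. When $\beta$ has locally bounded variation, it reads $dz=z\,dt+x_l\,d\beta$. Adjoin $m-1$ integrators, driven by $u_2,\dots,u_m$ and each measured by its own output. The total order is $n$. Throughout this section, $z(0)=1$ and the other states start at zero.

Fix a positive function $\alpha_0$, and call $\beta$ *nondegenerate* if $\operatorname{osc}_I\beta\ge\alpha_0(|I|)$ for all dyadic intervals $I$. Four families are used, with fixed Lipschitz and Hölder constants.

- **(F1)** $p=m$ and $s=l$. The chain has output $x_1$, $\beta$ is Lipschitz and nondegenerate, and $\kappa$ is measurable.
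- **(F2)** $p=m+1$ and $s=l-1+\gamma$, with $0<\gamma<\frac12$. The chain has outputs $x_1,x_2$, both $\beta$ and $\kappa$ are $\gamma$-Hölder on unit intervals, and $\beta$ is nondegenerate.
- **(F3)** $p\ge m+2$ and $s=l-1$. The chain has output $x_1$, and $p-m$ further outputs are added in Lemma 4. Here $\kappa=1$ and
$$\beta(t)=\tfrac1{10}\sum_{0<\tau\le t}4^{-i(\tau)}\epsilon_\tau,\qquad\epsilon_\tau\in\{-1,1\},\tag{6}$$
where $\tau$ ranges over the dyadic rationals and $i(\tau)$ is the least $i\ge0$ with $2^i\tau\in\mathbb Z$.
- **(F4)** $m=n-1\ge2$, $p=n$ and $s=1$. The whole system is replaced by $\dot x=u$, $\dot z=z+\dot\beta^\top x$, $y=\operatorname{col}(x,z)$, where $\beta(t)\in\mathbb R^m$ is nondegenerate and $|\dot\beta|\le1$.

The next two lemmas are proved in Appendices D and E.

**Lemma 4.** *For each family there are $L$ and $\alpha$ such that every member becomes a plant in $\mathcal P_s(L,\alpha)$ after its state is multiplied by a matrix $M(t)$ with $\|M(t)-I\|\le\frac14$. The resulting plant depends causally on $(\beta,\kappa)$, and $M(0)$ is the same for all members.*

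**Lemma 5.** *Let $\mathcal C$ be a closed convex set of continuous vector-valued functions on $[0,1]$, bounded by $c_1$ in the uniform norm, and let $\beta$ denote a fixed group of their components. Suppose that for each dyadic interval $I\subset[0,1]$ some member has $\operatorname{osc}_I\beta\ge c_2|I|$. Then one member has $\operatorname{osc}_I\beta\ge\alpha_0(|I|)$ for all such $I$, where $\alpha_0>0$ depends only on $c_1,c_2$.*

For (F1), (F2) and (F4), the argument has two steps. The controller is first connected to a *reference system* whose state diverges. A member of the family is then found that produces the same input and output. By well-posedness, this is also that member's closed-loop trajectory. Lemma 5 is applied on each interval $[j,j+1]$, with $\beta$ normalized to vanish at $j$, and the pieces are joined continuously. The resulting $\alpha_0$ does not depend on the controller.

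### B. The case $p=m$ and the exceptional case

Let $p=m$. As reference system, take the chain with $x_{l+1}=q$, where
$$\dot q=q+|x_l|,\qquad q(0)=1.$$
Fix its closed-loop trajectory, and consider all Lipschitz $\beta$ such that
$$1\le\dot\beta\operatorname{sgn}(x_l)\le2\quad\text{almost everywhere}.$$
The solution of $\dot z=z+\dot\beta x_l$, $z(0)=1$, then satisfies $e^t\le q\le z\le2q$. With $\kappa=q/z$, system (5) therefore reproduces the reference input and output.

These $\beta$ form a closed convex set. It contains the two functions with $\dot\beta=\frac32\operatorname{sgn}(x_l)\pm\frac12$, whose increments over an interval $I$ differ by $|I|$. Lemma 5 provides a nondegenerate $\beta$, hence a member of (F1). This proves Theorem 1(ii) for $p=m$.

Now let $m=n-1\ge2$ and $p=n$. As reference system, take $\dot x=u$, $\dot z=z$. Every $\beta$ with $|\dot\beta|\le1$ and $\dot\beta^\top x=0$ reproduces its trajectory. Since $m\ge2$, there is a measurable unit vector $v(t)$ orthogonal to $x(t)$. On any interval $I$, some component satisfies $\int_I|v_j|\ge|I|/m$, so the choice $\dot\beta=\operatorname{sgn}(v_j)v$ has oscillation at least $|I|/m$ on $I$. Lemma 5 provides a member of (F4) with $z=e^t$. This proves Theorem 1(ii) in the exceptional case.

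### C. The case $p=m+1$

In (F2), the gain $\kappa$ must be Hölder continuous, and the preceding construction is too rough. As reference system, take (5) with $\kappa=1$ and with a function $\beta=b$ built during the experiment. Write $q$ for its state $z$, and let
$$K=x_l/q,\qquad\omega(r)=\sqrt r+r.$$
Time is divided into alternating *idle* and *active* phases, starting with an idle one and $b(0)=0$. In an idle phase, $b$ is constant, and the phase ends when $|K|=1$. An active phase ends when $|K|=\frac12$. If it starts at time $\tau$, then during that phase
$$b(t)=\begin{cases}\min_{0\le t'\le\tau}\,[\,b(t')+\omega(t-t')\,],&K(\tau)=1,\\[2pt] \max_{0\le t'\le\tau}\,[\,b(t')-\omega(t-t')\,],&K(\tau)=-1.\end{cases}\tag{7}$$

Since $\omega$ is increasing and subadditive, $b$ has modulus of continuity $\omega$. It increases only where $K\ge\frac12$ and decreases only where $K\le-\frac12$. Hence $x_l\,db\ge0$ and $q(t)\ge e^t$.

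The phases can be constructed one at a time. Indeed, for continuous $b$, system (5) is a linear plant with continuous coefficients in the coordinates $(x,z-bx_l)$. The switching times cannot accumulate at a finite time: $b$ would extend continuously to it, and so would $K$, which is impossible.

Suppose that continuous functions $\rho,\eta$ of locally bounded variation satisfy $|\rho|\le\frac12$, $\rho(0)=0$, and
$$K\,d\eta=K\rho\,db+d\rho.\tag{8}$$
Then $z=(1+\rho)q$ and $\beta=b+\eta$ satisfy $dz=z\,dt+x_l\,d\beta$. With $\kappa=1/(1+\rho)$, system (5) reproduces the reference input and output. The controller can keep $b$ nearly constant, but the next proposition, proved in Appendix F, shows that it then creates a large solution of (8).

**Proposition 2.** *Let $0<\gamma<\frac12$, and let $I$ be a dyadic interval with $\operatorname{osc}_Ib\le2^{-11}|I|$. There is a continuous solution $(\rho,\eta)$ of (8), of bounded variation, such that $\rho$ vanishes outside $I$, $\eta$ is constant on each side of $I$, and*
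$$|\rho|\le\tfrac12,\qquad\operatorname{osc}_I\eta\ge2^{-11}|I|.$$
*The $\gamma$-Hölder constants of $\rho$ and $\eta$ are bounded in terms of $\gamma$ only.*

On $[j,j+1]$, consider the pairs $(\rho,\beta)$ with a fixed, sufficiently large Hölder bound such that $|\rho|\le\frac12$, $\rho$ vanishes at both endpoints, and $z=(1+\rho)q$ satisfies the last equation of (5) with the reference $x_l$. They form a closed convex set. By Proposition 2, for each dyadic $I$ either $b$ or $b+\eta$ has oscillation at least $2^{-12}|I|$ on $I$.

Lemma 5 therefore provides a member of (F2) with $z\ge e^t/2$. Since $\gamma<\frac12$ is arbitrary, Theorem 1(ii) follows for $p=m+1$.

### D. The case $p\ge m+2$

Take the signs in (6) independent and uniformly distributed. The closed-loop trajectory is a Borel function of the signs, because its graph is Borel. Since $x_l$ is continuous, causality implies that $x_l(\tau)$ depends only on the signs at times before $\tau$. Moreover,
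$$e^{-t}z(t)=1+\tfrac1{10}\sum_{0<\tau\le t}e^{-\tau}4^{-i(\tau)}\epsilon_\tau\,x_l(\tau).$$
If the state were bounded uniformly over (F3), this sum would be dominated by a convergent series, and each term would have mean zero. Then $\mathbb E\,z(t)=e^t$, a contradiction. This completes the proof of Theorem 1(ii). ∎

## V. Conclusions

The critical smoothness for stabilizing unknown time-varying linear systems from noise-free input-output data has been determined for all $p\ge m$, under uniform controllability and observability on every interval. It does not depend on the speed of variation. Apart from one exceptional configuration, each of the first two sensors in excess of the number of actuators lowers it by half a derivative, and further sensors do not lower it. The case $p<m$, the half-integer endpoint, and the noise level that can be tolerated above the threshold remain open.

## Appendix

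### A. Proof of Lemma 2

Fix an element of $\mathcal K$, and let $r_j(t)=\operatorname{rank}[\hat B\ \cdots\ \hat B^{(j)}]$. These ranks are locally constant on a dense open set. Suppose that $r_j=r_{j+1}<n$ on an interval, with $j<k$. The image of $[\hat B\ \cdots\ \hat B^{(j)}]$ then has a local $C^1$ basis whose derivatives lie in that image. The image is thus locally constant, contrary to (2).

Hence, on the dense open set, the ranks increase strictly until they reach $n$, and $r_j\ge\min\{n,m+j\}$. In the same way, $\operatorname{col}(\hat C,\dots,\hat C^{(n-p)})$ has rank $n$ on a dense open set. Choose a time in $(1,2)$ that belongs to both sets, and choose $P$ so that $G$ is invertible at that time.

In Case A, $r_k=n$. In Case B, either $r_k=n$, or $r_k=n-1$ and, if $k\ge1$, $r_{k-1}=n-2$. In the latter situation, choose $E$ so that $RE$ has rank $n-1$. Then reorder the rows selected by $P$ so that the two leading minors of $Z$ are nonzero.

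All these conditions are open in the pair formed by the element of $\mathcal K$ and the time. A finite cover of $\mathcal K$ gives $\delta$ and $d_0$. ∎

### B. Proof of Lemma 3

The rows of $G$ have differentiation order at most $n-p$. Thus $G$ is Hölder with exponent $\gamma'=\gamma$ if $p=m+1$, and with exponent $\gamma'=1$ if $p\ge m+2$. In both cases, $\vartheta:=\gamma+\gamma'>1$. The functions $\ell$, $g$ and $f:=G^{-1}g$ are $\gamma$-Hölder on the slot, with uniform constants.

Let $\theta$ be the last entry of $g$. Since $\ell(t)g(t)=0$, equation (3) becomes
$$a(t',t)=\theta(t')-\theta(t)+\ell(t)\big(G(t)-G(t')\big)f(t').$$
For three increasing times $r_1,r_2,r_3$, indicated below by subscripts, it follows that
$$a(r_1,r_3)-a(r_1,r_2)-a(r_2,r_3)=(\ell_3-\ell_2)(G_2-G_1)f_1+\ell_3(G_3-G_2)(f_1-f_2).$$
The right-hand side is $O((r_3-r_1)^\vartheta)$.

A partition of $[t',t]$ into $J\ge2$ intervals has an interior point whose two neighbors are at most $2(t-t')/(J-1)$ apart. Deleting such points one at a time, as in [14], gives
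$$\Big|a(t_i,t_j)-\sum_{i\le r<j}a(t_r,t_{r+1})\Big|\le c\,(t_j-t_i)^\vartheta,\tag{9}$$
with $c$ independent of $N$.

Suppose that (4) holds along a sequence $N\to\infty$. Pass to a subsequence with a fixed slot and type on which the elements of $\mathcal K$ converge. By (4) and (9), the limit satisfies
$$\operatorname{rank}R(t)\le n-1,\qquad|a(t',t)|\le c\,(t-t')^\vartheta$$
for $t'<t$ in the first half of the slot.

Let $V(t)$ be the image of $R(t)E$. It is a hyperplane that contains every column of $R(t)$, and it is annihilated by the nonzero cov\-ector $\nu(t)=\ell(t)G(t)$. By (R2), the first $n-2$ columns of $RE$ together with $f$ form a continuous basis of $V$.

One has $\nu(t)f(t')=a(t',t)=O((t-t')^\vartheta)$. If $w$ is any other vector of this basis, then $\dot w$ is a column of $R$. Therefore
$$\nu(t)w(t')=-\int_{t'}^t\big(\nu(t)-\nu(r)\big)\dot w(r)\,dr=O((t-t')^{1+\gamma}).$$
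The distance between $V(t')$ and $V(t)$ is thus $o(t-t')$ uniformly, so $V$ is constant. It contains the image of $\hat B$, which contradicts (2). ∎

### C. Proof of Proposition 1

An attempt contains finitely many operations. By rules (a) and (b), the inverses that it uses are bounded in terms of its parameters. This proves the first claim.

For the second claim, $N$ is chosen first, then the inspection grid, and $h$ last. By Lemma 1, all implementation errors can then be made arbitrarily small. They are written $o(1)$.

If rule (a) is executed, the attempt ends with $G\xi=o(1)$, and hence $\xi=o(1)$. Under (R1), this happens at the first inspection when $N$ is large.

Assume (R2), so that rule (b) is never executed. Let $X_j=N^{2j+2}X$, with $X_{-1}=X$. After rule (d) at time $t_j$,
$$\chi=\pi_jg(t_j)+\zeta(t_j)e_n+o(1).$$
Consequently,
$$\zeta(t_{j+1})=\pi_ja(t_j,t_{j+1})+O(|\zeta(t_j)|)+o(1).$$
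For large $N$, induction gives $|\zeta(t_j)|\le cX_{j-1}$. Hence
$$S_{j+1}-S_j=a(t_j,t_{j+1})+O(N^{-2})=O(N^{-\gamma}),\tag{10}$$
with constants independent of $N$ and $X$.

Suppose that neither (a) nor (c) is ever executed. Every estimate of $\zeta$ then has sign $\varsigma$. By the choice of $\pi_j$, the increment $S_{j+1}-S_j$ has sign $-\operatorname{sgn}S_j$, so
$$|S_{j+1}|\le\max\{|S_j|,\ |S_{j+1}-S_j|\}.$$
Thus $S_j=O(N^{-\gamma})$ for all $j$. Summing (10) gives the second inequality in (4), with $c_0$ independent of $N$ and $X$. The first inequality holds because (a) was not executed. For large $N$, this contradicts Lemma 3.

It remains to consider an attempt that ends by rule (c). Until then, $|\xi|\le cX_N$ outside the operations. Choose the grid so fine that $\zeta$ changes by at most $\varepsilon_1$ between consecutive inspections. When (c) is executed, $|\zeta|\le2\varepsilon_1$. The final move gives $\chi=\zeta e_n+o(1)$, and therefore $|\xi|\le c\,\varepsilon_1$. ∎

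### D. Proof of Lemma 4

The adjoined integrators satisfy all the required bounds and can be ignored. Extend $\beta$ and $\kappa$ to negative times by the constants $\beta(0)$ and $1$. Families (F1)–(F3) are treated first.

*Regularity.* Fix $t_0\ge0$, subtract a constant so that $\beta(t_0)=0$, and let $w=z-\beta x_l$. In the coordinates $(x,w)$, system (5) is an ordinary linear system. Its coefficients are polynomial in $\beta$, affine in $\kappa$, and uniformly bounded for $|t-t_0|\le2$.

Hence $\Phi(t,t_0)$ and $\Phi(t_0,t)$, taken in the coordinates $(x,z)$, are each the product of a uniformly Lipschitz matrix and a matrix affine in $\beta(t)$. In (F3), the variation of $\beta$ on any interval $(t-1,t]$ is at most $\frac3{20}$. In all three families there is therefore a common $d_1\in(0,1)$ such that
$$\|\Phi(t-r,t)-I\|\le\tfrac14,\qquad0\le r\le d_1.\tag{11}$$

Let $J$ be the $l\times l$ matrix with ones immediately above and below the diagonal and zeros elsewhere. The last entry of $J^je_1$ vanishes for $j\le l-2$. Thus $\hat B(t)=\Phi(t_0,t)\operatorname{col}(e_1,0)$ satisfies
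$$\hat B^{(j)}(t)=(-1)^j\Phi(t_0,t)\operatorname{col}(J^je_1,0),\qquad j\le l-1.$$
The derivative of order $l-1$ is Lipschitz in (F1), $\gamma$-Hölder in (F2), and bounded in (F3).

When $u=0$, the derivatives $x_1^{(j)}$ for $j\le l$, and $x_2^{(j)}$ for $j\le l-1$, are fixed linear combinations of $x_1,\dots,x_l$ and $\kappa z$. It follows that $\hat B$ and $\hat C(t)=C(t)\Phi(t,t_0)$ have uniformly bounded $\|\cdot\|_s$ on $[t_0,t_0+2]$.

*Gramians.* Fix $\tau\in(0,1]$. Take any sequence of members and windows $[t_0,t_0+\tau]$, translated to $[0,\tau]$. Along a subsequence, $\kappa$ converges weakly-\*, and $\beta$ converges boundedly almost everywhere to a function that is not almost everywhere constant. In (F1) and (F2), this follows from equicontinuity and nondegeneracy. In (F3), let the fractional part of $t_0$ and each sign converge; the limit has jumps in every interval.

The coefficients in the coordinates $(x,w)$ then converge weakly-\*, and the input matrix converges in $L^2$. Hence the transition matrices converge uniformly, and the controllability Gramian and the observability Gramian of the output $x_1$ converge. It suffices to show that their limits are positive definite.

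If $u=0$ and $x_1\equiv0$, then $x_2,\dots,x_l$ and $\kappa z$ vanish in turn. Since $\kappa\ge\frac12$, the limit system is observable.

For controllability, let $(\lambda_1,\dots,\lambda_l,\lambda_w)$ solve the adjoint equation. Put $\mu_0=0$, $\mu_i=\lambda_i$ for $0<i<l$, and $\mu_l=\lambda_l-\beta\lambda_w$. The adjoint equation is
$$-\dot\lambda_i=\mu_{i-1}+\mu_{i+1}\ \ (i<l),\qquad-\dot\lambda_l=\mu_{l-1}+\beta(\kappa\mu_l+\lambda_w),\qquad-\dot\lambda_w=\kappa\mu_l+\lambda_w.$$
The solution annihilates the input matrix exactly when $\mu_1\equiv0$. In that case all the $\mu_i$ vanish, so that
$$\lambda_l=\beta\lambda_w,\qquad\dot\lambda_l=-\lambda_l,\qquad\dot\lambda_w=-\lambda_w.$$
Since $\beta$ is not constant, the solution is zero.

In (F4), the state matrix is bounded and $B,C$ are constant. Thus (11) holds, and $\hat B,\hat C$ are uniformly Lipschitz. The same compactness argument applies, with $\dot\beta$ converging weakly-\*. The whole state is measured, and an adjoint solution that annihilates $B$ satisfies $\lambda_z\dot\beta=0$, so it vanishes.

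*Change of coordinates.* Let $\varphi$ be a smooth probability density supported in $(0,d_1)$, and define
$$M(t)=\int\varphi(r)\Phi(t-r,t)\,dr.$$
By (11), $\|M-I\|\le\frac14$. The matrix $M$ is causal in $(\beta,\kappa)$, and $M(0)$ is fixed. Moreover,
$$\Psi(t):=M(t)\Phi(t,t_0)=\int\varphi(t-r)\Phi(r,t_0)\,dr$$
has uniformly bounded inverse and derivatives of each order on $[t_0,t_0+2]$.

The transformed system has coefficients $\dot\Psi\Psi^{-1}$, $\Psi\hat B$ and $\hat C\Psi^{-1}$, which do not depend on $t_0$. They satisfy Assumption 1 for a common $L$. The Gramian bounds change only by a constant factor.

In (F3), take as the $p-m$ further outputs distinct coordinates of the transformed state, other than those that correspond to $x_1$ and to the integrators. The complete output matrix is then within $\frac13$ of a matrix with orthonormal rows, so Assumption 1 still holds. ∎

### E. Proof of Lemma 5

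Enumerate the dyadic intervals as $I_1,I_2,\dots$, and choose $f_i\in\mathcal C$ whose component $\beta$ has oscillation at least $c_2|I_i|$ on $I_i$. Let
$$w_1=1,\qquad w_{i+1}=\frac{w_ic_2|I_i|}{32c_1}\le\frac{w_i}{16}.$$
Start from any $F_0\in\mathcal C$. Let $F_i$ be whichever of $F_{i-1}$ and $(1-w_i)F_{i-1}+w_if_i$ has the larger oscillation of $\beta$ on $I_i$. Since oscillation is a seminorm, this oscillation is at least $w_ic_2|I_i|/2$.

All later steps together change it by at most $4c_1\sum_{j>i}w_j\le w_ic_2|I_i|/4$. The sequence $F_i$ converges in $\mathcal C$, and its limit has oscillation at least $w_ic_2|I_i|/4$ on each $I_i$. There are finitely many intervals of each length, so these bounds define $\alpha_0$. ∎

### F. Proof of Proposition 2

Write $I=[t_*,t_*+\tau]$ and $\varepsilon=\operatorname{osc}_Ib\le2^{-11}\tau$. Integration by parts gives, on any interval $D$,
$$\Big|\int_D\rho\,db\Big|\le\Big(\sup|\rho|+\int_D|d\rho|\Big)\operatorname{osc}_Db.\tag{12}$$

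**Idle phases occupy at least half of $I$.** Split the idle times in $I$ into an earlier set $E_1$ and a later set $E_2$ of equal measure. Choose $e=k_1\mathbf 1_{E_1}+k_2\mathbf 1_{E_2}$ with $\max\{|k_1|,|k_2|\}=1$ and $\int Ke=0$. Define
$$d\rho=Ke\,dt,\qquad d\eta=e\,dt+\rho\,db.$$
Then (8) holds. Since $|K|\le1$ at idle times, $\rho$ is $1$-Lipschitz. It vanishes outside $I$, and so $|\rho|\le\tau/2$. By (12), $\eta$ is $\frac12$-Hölder with an absolute constant, and
$$\operatorname{osc}_I\eta\ge\tau/4-2\tau\varepsilon\ge\tau/8.$$

**Active phases occupy more than half of $I$.** The construction has four steps.

*Step 1: steep intervals.* Let $t\in[t_*+\tau/4,t_*+\tau]$ lie in an active phase, taken open on the left and closed on the right. By (7), there is a time $t'$, no later than the start of that phase, such that
$$|b(t)-b(t')|=\omega(t-t').$$
If $t'<t_*$, then
$$|b(t)-b(t_*)|\ge\omega(t-t')-\omega(t_*-t')\ge t-t_*\ge\tau/4,$$
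which is impossible. Hence $[t',t]\subset I$.

Start from the last such $t$, select $[t',t]$, and repeat with the last such active time not exceeding $t'$. This yields finitely many intervals with disjoint interiors and total length at least $\tau/4$.

Equation (8) is invariant under $(b,K,\eta)\mapsto(-b,-K,-\eta)$. One may therefore assume that the selected intervals over which $b$ has positive increment have total length at least $\tau/8$. Keep only those.

Assign to each kept interval $J$ the power of two $h$, called its *level*, such that $4h\le\omega(|J|)<8h$. Then
$$4h^2\le|J|\le64h^2,\qquad h\le\varepsilon/4,\qquad\sum_Jh^2\ge\tau/512.\tag{13}$$

*Step 2: runs.* Fix a level $h$, and let $[t',t]$ be the first kept interval of that level. Let $T\in I$ be the first time after $t$ such that
$$b(T)=b_{\max}-h,\qquad b_{\max}=\max_{[t,T]}b.$$
Call $[t',T]$ a *run*. Let $j\ge1$ be the number of kept intervals of level $h$ that it contains. Each of them after the first raises the running maximum of $b$ since time $t$ by at least $3h$. Therefore
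$$b_{\max}-b(t')\ge(3j+1)h.\tag{14}$$
Start the next run with the first interval of level $h$ that begins at or after $T$. At most one interval is skipped for each run.

If $T$ does not exist, discard the remaining $j$ intervals of that level. As in (14), they satisfy $3jh\le\varepsilon$. Over all levels, the discarded intervals contribute at most $(\varepsilon/3)\sum_{h\le\varepsilon/4}h\le\varepsilon^2/6$ to the sum in (13). Hence
$$\sum_{\text{runs}}jh^2\ge\tfrac12\Big(\frac\tau{512}-\frac{\varepsilon^2}6\Big)\ge2^{-11}\tau.\tag{15}$$

*Step 3: a solution for each run.* Let $t''\in[t,T]$ be a time at which $b=b_{\max}$. Define
$$\rho_+(r)=\min\Big\{h,\ \max_{[t',r]}b-b(t')\Big\}\ \text{ on }[t',t],\qquad\rho_-(r)=b_{\max}-\min_{[t'',r]}b\ \text{ on }[t'',T].$$
Extend each function by $0$ to the left and by $h$ to the right. Both are nondecreasing and have modulus of continuity $\omega$.

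The measure $d\rho_+$ is carried by times at which $K\ge\frac12$ and $b\le b(t')+h$. The measure $d\rho_-$ is carried by times at which $K\le-\frac12$ and $b\ge b_{\max}-h$. Put
$$\rho=\rho_+-\rho_-,\qquad d\eta=\rho\,db+d\rho/K.$$
This pair solves (8), with $0\le\rho\le h$ and $\rho$ supported in the run. Since $d\rho/K\ge0$, inequality (14) shows that the total increment of $\eta$ is at least
$$-\int b\,d\rho\ \ge\ h\big(b_{\max}-b(t')-2h\big)\ \ge\ jh^2.$$
Multiply the pair by a factor in $(0,1]$ so that this increment equals $jh^2$. By (12) and $|d\rho/K|\le2|d\rho|$, the increments of $\rho$ and $\eta$ over any interval of length $r\le1$ are at most $c\min\{h,\sqrt r\}$.

*Step 4: summation.* Add the solutions of all the runs. Runs of the same level have disjoint interiors, so $|\rho|\le\sum_{h\le\varepsilon/4}h\le\frac12$. By (15), $\operatorname{osc}_I\eta\ge2^{-11}\tau$.

Let $D$ be an interval of length $r\le1$. At each level, at most two runs overlap $D$ without being contained in it. Their total contribution to the increments of $\rho$ and $\eta$ over $D$ is at most
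$$c\sum_{h\le1}\min\{h,\sqrt r\}\le c\sqrt r\,\big(1+\log(1/r)\big).$$
The runs contained in $D$ contribute nothing to the increment of $\rho$. They contribute $\sum jh^2\le r/4$ to that of $\eta$, by (13) and because the kept intervals of all levels have disjoint interiors. Thus $\rho$ and $\eta$ are $\gamma$-Hölder for every $\gamma<\frac12$, with constants that depend only on $\gamma$. ∎
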